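# From Finite Skolem Chase to Weak Acyclicity: Optimal Translations and Succinctness

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak acyclicity is the basic syntactic guarantee that the chase of a set of existential rules is finite. Zhang, Zhang and You proved that every normal rule ontology with finite Skolem chase has a weakly acyclic equivalent. Their translation is exponential in the height of the generated terms, and they asked whether model-faithful acyclicity (MFA) is more succinct than weak acyclicity. Under the same assumptions, we give a translation of size $\mathcal O(s+\log\log N)$, where $s$ is the number of symbols in the rules and $N$ is the number of terms generated from a critical database with two fresh constants. Up to a constant factor and an additive $\mathcal O(s)$, this is optimal for every such ontology whose query schema records its Skolem functions. Normal MFA ontologies get weakly acyclic equivalents of linear size. If term heights are bounded by an efficiently testable function $\delta(s)\ge s$, the worst-case size is $\Theta(\delta(s)\log s)$, already for a single nullary query symbol. We also determine the asymptotic cost of descending between any two positive levels of the exponentially bounded hierarchy.

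## Introduction

Existential rules are a common language of data exchange and ontological reasoning. Queries under such rules are usually answered with the chase, which completes a database by introducing nulls for existential variables. The chase need not stop, and query answering is undecidable in general (Beeri and Vardi 1981). This has led to increasingly liberal termination conditions, among them *weak acyclicity* (WA) (Fagin et al. 2005), *super-weak acyclicity* (Marnette 2009), *joint acyclicity* (Krötzsch and Rudolph 2011) and *model-faithful acyclicity* (MFA) (Cuenca Grau et al. 2013).

Zhang, Zhang and You (2015, Theorem 8) showed that none of these extensions adds expressiveness: every normal ontology with finite Skolem chase is equivalent to a WA one. Here *normal* means that database relations are neither derived nor queried directly, which can be arranged by copying them. Following Krötzsch and Rudolph (2011), they flatten Skolem terms into tuples. If the rules have size $s$ and generate terms of height at most $\delta(s)$, the result can have size and arity $s^{\Theta(\delta(s))}$. In the other direction, they counted nulls to show that consecutive levels of their exponentially bounded hierarchy admit no polynomial translation (their Theorem 10). They left open whether MFA is more succinct than WA (their Remark 6).

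Later work on expressiveness has concentrated on the restricted chase. It goes beyond Datalog (Krötzsch, Marx, and Rudolph 2019), captures the decidable homomorphism-closed Boolean queries (Bourgaux et al. 2021), and has decidable fragments of high data complexity (Hanisch and Krötzsch 2024). These results concern what can be expressed. To our knowledge, the exponential bound on the translation into WA has not been improved.

We determine the cost of this translation. Our contributions, all for normal ontologies, are the following.

1. Every ontology of size $s$ with finite Skolem chase has a WA equivalent of size $\mathcal O(s+\log\log N)$, where $N$ counts the terms generated from a two-constant critical database. The construction gives size $\mathcal O(s+\delta(s)\log s)$ in place of $s^{\mathcal O(\delta(s))}$, and linear size for MFA, so the open question has a negative answer. It also applies when the Skolem chase is infinite, provided terms of bounded length suffice.

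2. The bound is optimal for each individual ontology with finite chase whose query schema records its Skolem functions, up to a constant factor and an additive $\mathcal O(s)$.

3. For every efficiently testable height bound $\delta(s)\ge s$, the worst-case cost is $\Theta(\delta(s)\log s)$. For $a>b\ge1$, the worst-case cost of translating $a$-exponentially bounded into $b$-exponentially bounded ontologies is $(1+o(1))\exp_{a-b}(s)$. Both lower bounds are unconditional and hold for a single nullary query symbol, where the output has no nulls to count.

After the preliminaries we introduce two measures of a chase. We then present the translation, followed by the succinctness results. The longer proofs are in the appendix.

## Preliminaries

**Rules and Skolem Chase.** A *rule* $\gamma$ has the form $\varphi(\boldsymbol x,\boldsymbol y)\to\exists\boldsymbol z\,\psi(\boldsymbol x,\boldsymbol z)$. Its body $\varphi$ and nonempty head $\psi$ are conjunctions of relational atoms over variables and constants. The *frontier* $\boldsymbol x$ lists the variables common to both, in order of first occurrence, and every variable of $\boldsymbol z$ occurs in $\psi$. If $\boldsymbol z$ is empty, $\gamma$ is a *Datalog rule*. Different rules are assumed to use different variables.

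The rule $\mathsf{sk}(\gamma)$ is obtained by replacing each $z\in\boldsymbol z$ with $\mathsf f_z(\boldsymbol x)$. Ground terms other than constants are *nulls*. The nulls $\mathsf f_z(\boldsymbol t)$, $z\in\boldsymbol z$, are *siblings*. For a database $D$, that is, a finite set of facts over constants, $\mathsf{chase}(D,\Sigma)$ is the closure of $D$ under the rules $\mathsf{sk}(\gamma)$, $\gamma\in\Sigma$. A *partial chase* of $D$ is the result of finitely many applications of these rules. The terms of a chase or partial chase are closed under subterms and siblings.

The *length* of a term is the number of nodes in its syntax tree. Constants have *height* $0$, and $\mathsf f(\boldsymbol t)$ has height one more than the maximum height in $\boldsymbol t$, where $\max\emptyset=0$. A term is *cyclic* if some function symbol occurs twice on one branch. A *homomorphism* between sets of facts preserves facts and fixes constants. It need not respect function symbols.

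**Ontologies.** We use the setting of Zhang, Zhang and You (2015). An *ontology* $O=(\Sigma,\mathcal D,\mathcal Q)$ consists of a finite nonempty rule set, a database schema and a query schema. Throughout, ontologies are *normal*: $\mathcal D\cap\mathcal Q=\emptyset$, and no symbol of $\mathcal D$ occurs in a head. Symbols of $\mathcal D\cup\mathcal Q$ that do not occur in $\Sigma$ then play no role, and we ignore them. Two ontologies over $(\mathcal D,\mathcal Q)$ are *equivalent* if, on every $\mathcal D$-database, their chases restricted to $\mathcal Q$ are homomorphically equivalent.

The *size* of $O$ is the number of occurrences of relation symbols, variables and constants in the atoms of $\Sigma$. We can *pad* $O$ to any larger size by adding fresh nullary atoms to a head. By $\mathrm{wa}(O)$ we denote the least size of a WA ontology equivalent to $O$.

**Termination Conditions.** An ontology of size $s$ has *finite chase* if $\mathsf{chase}(D,\Sigma)$ is finite for all $\mathcal D$-databases $D$. It is *$\delta$-bounded* if all terms in these chases have height at most $\delta(s)$. Let $\exp_0(n)=n$ and $\exp_{a+1}(n)=2^{\exp_a(n)}$. The $\exp_a$-bounded ontologies are called *$a$-exponentially bounded*. Logarithms are to base $2$.

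The *dependency graph* of $\Sigma$ has the argument positions $(\mathsf R,i)$ as nodes. From each body position of a frontier variable there is an edge to each head position of that variable, and a *special* edge to each position of an existential variable of the same rule. The ontology is *WA* if no cycle contains a special edge.

We call an ontology *MFA* if none of its chases contains a cyclic term. This covers the MFA rule sets of Cuenca Grau et al. (2013), which, as they show, include all weakly, jointly and super-weakly acyclic sets.

**Renamings.** Let $C$ be the set of constants of $\Sigma$. A *renaming* is a map $g$ on constants, not necessarily injective, that fixes every element of $C$. It acts on terms by replacing their leaves. Induction on the chase gives the observation behind the critical database of Marnette (2009):
$$g(D)\subseteq D'\quad\Longrightarrow\quad g(\mathsf{chase}(D,\Sigma))\subseteq\mathsf{chase}(D',\Sigma).\tag{1}$$

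## Measures of the Chase

In this section we define the two parameters that control the translation. Fix distinct constants $*_0,*_1,\dots$ outside $C$.

**Definition 1.** Let $K_n$ be the set of all $\mathcal D$-facts over $C\cup\{*_0,\dots,*_{n-1}\}$. Let $T_n$ consist of these constants and all terms of $\mathsf{chase}(K_n,\Sigma)$. We put $N(O)=|T_2|$.

Marnette's critical database is $K_1$, and it determines whether the chase is finite. A second constant also controls how fast the chase grows.

**Proposition 1.** *Let $O$ have finite chase, and let $N=N(O)$.*

(a) *Every term in the chase of a $\mathcal D$-database contains at most $\log N$ distinct constants outside $C$.*

(b) *For all $k\ge1$, we have $|T_{2^k}|\le N^k$.*

*Proof.* (a) Suppose $t$ contains $n$ such constants. Each of the $2^n$ maps from them to $\{*_0,*_1\}$ extends to a renaming that sends the database into $K_2$. By (1), the images of $t$ belong to $T_2$, and they are pairwise distinct.

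(b) For $i<k$, let $g_i$ send $*_j$ to $*_e$, where $e$ is the $i$-th bit of $j$. By (1), $g_i$ maps $T_{2^k}$ into $T_2$. The terms $g_0(t),\dots,g_{k-1}(t)$ show the function symbols of $t$, its leaves from $C$, and all bits of the index of each other leaf. Hence they determine $t$. ∎

The second parameter does not require the chase to be finite.

**Definition 2.** Let $\lambda\ge1$. An ontology is *$\lambda$-short* if every $\mathcal D$-database $D$ has a partial chase $J$ such that all terms of $J$ have length at most $\lambda$ and $\mathsf{chase}(D,\Sigma)|_{\mathcal Q}$ maps homomorphically to $J|_{\mathcal Q}$.

**Proposition 2.** *Let $J$ be a chase or partial chase for an ontology of size $s$. Its terms of height at most $h$ have length at most $s^h$. If $J$ has no cyclic term, all its terms have length at most $2^s$. In particular, $\delta$-bounded ontologies are $s^{\delta(s)}$-short, and MFA ontologies are $2^s$-short.*

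*Proof.* Let $m_\gamma$ be the number of frontier variables of $\gamma$. The first bound follows by induction from $m_\gamma+1\le s$.

Suppose $J$ has no cyclic term, and let $\mathsf f_z(\boldsymbol t)$ in $J$ come from $\gamma$. No function symbol $\mathsf f_{z'}$ of $\gamma$ occurs in $\boldsymbol t$, since the sibling $\mathsf f_{z'}(\boldsymbol t)$ would be cyclic. By induction, the length of a term is therefore at most $\prod(m_\gamma+1)$, taken over the rules whose function symbols occur in it. This is at most $2^{\sum m_\gamma}\le2^s$.

Finally, a chase whose terms have bounded length is finite, and so is itself a partial chase. ∎

## Translation into the WA Class

We can now state the main result.

**Theorem 3.** *From a normal ontology $O=(\Sigma,\mathcal D,\mathcal Q)$ of size $s$ and an integer $k\ge6$, one can construct, in time polynomial in $s+k$, a normal WA ontology $O_k=(\Sigma_k,\mathcal D,\mathcal Q)$ of size $\mathcal O(s+k)$. It is equivalent to $O$ in each of the following cases:*

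(i) *$O$ has finite chase and $2^{k/2}\ge s\log N(O)$;*

(ii) *$O$ is $\lambda$-short and $2^{k/2}\ge s\lambda$.*

*Hence $\mathrm{wa}(O)=\mathcal O(s+\log\log N(O))$ if $O$ has finite chase, and $\mathrm{wa}(O)=\mathcal O(s+\log\lambda)$ if $O$ is $\lambda$-short. The implied constants are absolute.*

The idea is to create all nulls in advance. We split a Skolem term into a *pattern*, which does not depend on the database, and a word of $2^k$ letters that supplies its constants. Repeated pairing produces all such words, together with a linear order of length $2^{2^k}$. On this order, one fixed Datalog program computes a table of patterns from a description of $\Sigma$. Proposition 1 ensures that the words and the order are long enough. A pair of a table index and a word then names a Skolem term, and $\Sigma$ is simulated on names by Datalog rules.

**Words and Numbers.** The pairing and ordering rules below follow Calì, Gottlob and Pieris (2010) and Proposition 4 of Zhang, Zhang and You (2015). All auxiliary symbols are fresh. The relation $\mathsf{Con}$ will hold the set $A$ of database constants. Level $0$ is given by
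$$\begin{aligned}
&\to\exists uv\;\mathsf B_0(u)\wedge\mathsf B_0(v)\wedge\mathsf{Min}_0(u)\wedge\mathsf{Succ}_0(u,v)\wedge\mathsf{Max}_0(v),\\
&\mathsf{Con}(x)\wedge\mathsf{Max}_0(u)\to\mathsf B_0(x)\wedge\mathsf{Sel}_0(x,u,x).
\end{aligned}\tag{2}$$
For $0\le i\le k$ and $e\in\{1,2\}$ we add
$$\begin{aligned}
\mathsf B_i(x)\wedge\mathsf B_i(y)&\to\exists z\;\mathsf{Pair}_i(x,y,z)\wedge\mathsf B_{i+1}(z),\\
\mathsf{Succ}_i(x,y)&\to\mathsf{Num}_i(x)\wedge\mathsf{Num}_i(y),\\
\mathsf{Min}_i(x)\wedge\mathsf{Pair}_i(x,x,z)&\to\mathsf{Min}_{i+1}(z),\\
\mathsf{Max}_i(x)\wedge\mathsf{Pair}_i(x,x,z)&\to\mathsf{Max}_{i+1}(z),\\
\mathsf{Pair}_i(x,y,z)\wedge\mathsf{Pair}_i(x,y',z')\wedge\mathsf{Num}_i(x)\wedge\mathsf{Succ}_i(y,y')&\to\mathsf{Succ}_{i+1}(z,z'),\\
\begin{bmatrix}\mathsf{Pair}_i(x,y,z)\wedge\mathsf{Pair}_i(x',y',z')\\{}\wedge\mathsf{Succ}_i(x,x')\wedge\mathsf{Max}_i(y)\wedge\mathsf{Min}_i(y')\end{bmatrix}&\to\mathsf{Succ}_{i+1}(z,z'),\\
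\mathsf{Pair}_i(w_1,w_2,w)\wedge\mathsf{Pair}_i(u_1,u_2,u)\wedge\mathsf{Sel}_i(w_e,u_e,x)&\to\mathsf{Sel}_{i+1}(w,u,x).
\end{aligned}\tag{3}$$

Call the two nulls created by (2) the *bits* $0$ and $1$. Induction on $i$ shows the following.

- The elements of $\mathsf B_i$ correspond bijectively to the words of length $2^i$ over $A\cup\{0,1\}$, and $\mathsf{Pair}_i$ is concatenation.
- $\mathsf{Min}_i$, $\mathsf{Succ}_i$ and $\mathsf{Max}_i$ describe the lexicographic order on the words consisting of bits.
- $\mathsf{Sel}_i(w,u,x)$ holds iff, at some position, $u$ has the bit $1$ and $w$ has the constant $x$.

From now on, *word* means an element of $\mathsf B_k$. We identify the words of bits with the numbers below $L=2^{2^k}$, and we number positions from the right, starting at $0$. Thus $\mathsf{Sel}_k(w,2^j,x)$ says that the letter $w_j$ is the constant $x$.

**Computing on the Order.** An *ordered input* consists of a set $\{0,\dots,L-1\}$ with its relations $\mathsf{Min}$, $\mathsf{Succ}$, $\mathsf{Max}$, and a sequence $\sigma_0,\dots,\sigma_{r-1}$ of its elements, where $1\le r\le L$. The sequence is given by the facts $\mathsf{Code}(i,\sigma_i)$ and $\mathsf{End}(r-1)$. In this definition $L$ may be any positive integer.

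**Proposition 4.** *Suppose finitely many relations of fixed arities on $\{0,\dots,L-1\}$ are computable from an ordered input in time polynomial in $L$. Then a set of Datalog rules, without constants and without input symbols in heads, computes exactly these relations on every ordered input.*

*Proof.* On finite structures with a successor relation and its end points, every polynomial-time query is definable in Datalog with negation applied only to input atoms and equalities (Papadimitriou 1985; see Abiteboul, Hull, and Vianu 1995, Section 17.4).

Here these negations can be defined positively. The domain, equality, and the transitive closure $<$ of $\mathsf{Succ}$ are definable, and hence so is $\ne$. The complements of the singletons $\mathsf{Min}$, $\mathsf{Max}$ and $\mathsf{End}$ are defined using $\ne$. The atom $\mathsf{Succ}(x,y)$ fails iff $x$ is the maximum or has a successor different from $y$. The atom $\mathsf{Code}(x,y)$ fails iff $x$ lies beyond $\mathsf{End}$ or $\mathsf{Code}(x,y')$ holds for some $y'\ne y$. ∎

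Number the distinct symbols of $\Sigma$ within $\{1,\dots,s\}$. The *description* $\sigma$ of $O$ lists every symbol occurrence by its kind and its number, with $0$ after each body and each head. The four kinds are variable, constant, database symbol and other relation symbol. The description has at most $4s$ entries, each at most $4s$.

We add the rules $\mathsf{Min}_k(x)\to\mathsf{Nat}_0(x)$ and $\mathsf{Nat}_n(x)\wedge\mathsf{Succ}_k(x,y)\to\mathsf{Nat}_{n+1}(y)$ for $n<4s$. In a rule, $\underline n$ stands for a fresh variable $v$, with $\mathsf{Nat}_n(v)$ added to the body. An underlined symbol of $\Sigma$ stands for its underlined number. The description is then supplied by the rules $\to\mathsf{Code}(\underline i,\underline{\sigma_i})$ for $i<r$ and $\to\mathsf{End}(\underline{r-1})$. All these rules have total size $\mathcal O(s)$.

**The Table of Patterns.** A *pattern* is a ground term built from the Skolem function symbols of $\Sigma$ and the constants $C\cup\{*_j:j<2^k\}$. The *table* $P$ consists of

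- all patterns of length at most $2^{k/2}$, and
- all elements of $T_{2^k}$, provided that $|T_{2^k}|^s\le L/2$.

It is closed under subterms and siblings. For an enumeration $t_0,t_1,\dots$ of $P$ without repetitions, we use four relations on numbers:

| Relation | Meaning |
|---|---|
| $\mathsf{Leaf}(p,u)$ | $t_p=*_j$ and $u=2^j$ for some $j$ |
| $\mathsf{Root}(p,n)$ | $t_p$ is the constant of $C$ numbered $n$, or has root $\mathsf f_z$ with $z$ numbered $n$ |
| $\mathsf{Arg}(p,i,p')$ | the $i$-th argument of $t_p$ is $t_{p'}$ |
| $\mathsf{Same}(p,p')$ | $t_p$ and $t_{p'}$ are nulls with the same argument list |

Claim 1 in the appendix shows that, in the cases of Theorem 3, a single polynomial-time algorithm computes these relations from the ordered input $(L,\sigma)$. We add the rules $\Pi$ that Proposition 4 provides for it, reading the order from level $k$. Apart from this subscript, $\Pi$ depends on neither $O$ nor $k$.

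**Simulation.** For a pattern $t$ and a word $w$, let $t[w]$ result from simultaneously replacing every $*_j$ in $t$ by $w_j$. It is *defined* if all the substituted letters are constants. The null paired from $q$ and $w$ by $\mathsf{Pair}_k$ will be a name of $t_q[w]$, and each constant names itself. The atom $\mathsf{Den}(p,w,x)$ is meant to say that $x$ names $t_p[w]$.

Take a copy $\mathsf R^*$ of each relation symbol $\mathsf R$ of $\Sigma$, and write $\varphi^*$ for the starred version of $\varphi$. We add
$$\begin{aligned}
\mathsf R(\boldsymbol x)&\to\mathsf R^*(\boldsymbol x)\wedge\textstyle\bigwedge_i\mathsf{Con}(x_i)&&(\mathsf R\in\mathcal D),\\
\mathsf R^*(\boldsymbol x)&\to\mathsf R(\boldsymbol x)&&(\mathsf R\in\mathcal Q),\\
\mathsf{Leaf}(p,u)\wedge\mathsf{Sel}_k(w,u,x)&\to\mathsf{Den}(p,w,x),\\
\mathsf{Root}(p,\underline c)\wedge\mathsf B_k(w)&\to\mathsf{Den}(p,w,c)&&(c\in C).
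\end{aligned}\tag{4}$$

For a Datalog rule $\varphi\to\psi$ of $\Sigma$ we add $\varphi^*\to\psi^*$. For any other rule $\gamma$, with frontier $x_1,\dots,x_m$ and existential variables $z_1,\dots,z_n$, let $\mathrm{Fit}_\gamma(\boldsymbol x,\boldsymbol q,w)$ abbreviate the conjunction
$$\mathsf B_k(w)\wedge\bigwedge_{j=1}^n\big(\mathsf{Root}(q_j,\underline{z_j})\wedge\mathsf{Same}(q_1,q_j)\big)\wedge\bigwedge_{i=1}^m\big(\mathsf{Arg}(q_1,\underline i,p_i)\wedge\mathsf{Den}(p_i,w,x_i)\big),$$
where the variables $p_i$ are fresh at each use. We add the Datalog rule
$$\gamma^*:\quad\begin{bmatrix}\varphi^*(\boldsymbol x,\boldsymbol y)\wedge\mathrm{Fit}_\gamma(\boldsymbol x,\boldsymbol q,w)\wedge\mathrm{Fit}_\gamma(\boldsymbol x,\boldsymbol q',w')\\{}\wedge\bigwedge_j\mathsf{Pair}_k(q_j,w,z_j)\end{bmatrix}\to\psi^*(\boldsymbol x,\boldsymbol z)\wedge\bigwedge_j\mathsf{Den}(q'_j,w',z_j).$$
This completes $\Sigma_k$. Its correctness is proved in the appendix.

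**Example 1.** If $w_0=w_1=c$, the term $\mathsf f(c,c)$ is both $\mathsf f(*_0,*_0)[w]$ and $\mathsf f(*_0,*_1)[w]$, so it has several names. The translation does not choose among them. The first copy of $\mathrm{Fit}_\gamma$ selects some name, and the second links this name to every other representation of the same term. The name can then serve as an argument whichever pattern is used for a larger term.

*Remark 1.* The set $\Sigma_k$ introduces no constants. Its arities are bounded by the maximum of an absolute constant and the arities in $\Sigma$. Only $k+2$ of its rules have existential variables, and these do not depend on $\Sigma$. In case (i), a suitable $k$ can be found by running the chase on $K_2$.

Proposition 2 and case (ii) of Theorem 3 give the following.

**Corollary 5.** *Every normal MFA ontology of size $s$ can be translated in polynomial time into an equivalent WA ontology of size $\mathcal O(s)$. Every normal $\delta$-bounded ontology of size $s$ has a WA equivalent of size $\mathcal O(s+\delta(s)\log s)$.*

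*Remark 2.* The restricted chase applies a rule only if its head is not yet satisfied. If nulls are named by Skolem terms, a terminating run yields a partial chase that is a model of $\Sigma$, so the full chase maps into it. The two bounds of Corollary 5 therefore also hold if, on every database, some restricted run terminates without cyclic terms, or with heights at most $\delta(s)$, respectively. Conditions of these kinds are studied by Carral, Dragoste and Krötzsch (2017) and by Karimi, Zhang and You (2021).

## Succinctness

We now show that the translation cannot be made smaller, first for individual ontologies and then for the bounded classes.

**Individual Ontologies.** A large chase does not by itself force a large translation, since the query schema may hide all of it. We consider ontologies in which it is visible.

**Definition 3.** An ontology is *transparent* if each rule $\gamma$ with existential variables has a head atom $\mathsf W_\gamma(\boldsymbol x,\boldsymbol z)$ listing its frontier and existential variables, where $\mathsf W_\gamma\in\mathcal Q$ occurs nowhere else in $\Sigma$.

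Adding such atoms and query symbols to an ontology at most doubles its size and leaves $N(O)$ unchanged.

**Theorem 6.** *Every transparent normal ontology $O$ of size $s$ with finite chase satisfies*
$$s+\mathrm{wa}(O)=\Theta(s+\log\log N(O)),$$
*with absolute implied constants.*

*Proof.* The upper bound is Theorem 3. For the lower bound, let $U=\mathsf{chase}(K_2,\Sigma)|_{\mathcal Q}$, which contains all nulls of $T_2$. Every homomorphism from $U$ to itself is the identity, by induction on height. Indeed, if it fixes $\boldsymbol t$, then it fixes the unique $\mathsf W_\gamma$-fact beginning with $\boldsymbol t$, and hence the nulls $\mathsf f_z(\boldsymbol t)$.

Let $(\Sigma',\mathcal D,\mathcal Q)$ be an equivalent WA ontology of size $s'$. There are homomorphisms from $U$ to $\mathsf{chase}(K_2,\Sigma')|_{\mathcal Q}$ and back. Their composition is the identity, so the first is injective on $T_2$. By Proposition 2, its values have length at most $2^{s'}$. They are built from at most $s+s'+2$ symbols. Writing them in prefix notation, padded with blanks, gives
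$$N(O)\le(s+s'+3)^{2^{s'}}.$$
Thus $\log\log N(O)=\mathcal O(s+s')$. ∎

In particular, a class of transparent ontologies with finite chase has WA equivalents of polynomial size if and only if $N(O)\le2^{2^{\mathrm{poly}(s)}}$ throughout the class.

**Bounded Classes.** In the worst case, one bit of output suffices for a matching lower bound. Call $\delta$ *tame* if $\delta(n)\ge n$ for all $n$, and $\delta(n)\ge\ell$ can be decided in time polynomial in $n+\ell$. Every $\exp_a$ is tame, since its evaluation can be stopped once the value exceeds $\ell$.

**Theorem 7.** *Let $\delta$ be tame. The maximum of $\mathrm{wa}(O)$ over the normal $\delta$-bounded ontologies of size $s$ is $\Theta(\delta(s)\log s)$. The lower bound holds with one binary database symbol and one nullary query symbol, and even for translations into MFA.*

The cost for $a$-exponentially bounded ontologies is thus $\Theta(\exp_a(s)\log s)$. For $a=0$ it is $\Theta(s\log s)$, whereas for MFA it is linear. Between positive levels we can also identify the leading constant.

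**Theorem 8.** *Let $a>b\ge1$ and $\varepsilon>0$. For all sufficiently large $s$, the following hold.*

(a) *Every normal $\exp_a$-bounded ontology of size $s$ has an $\exp_b$-bounded equivalent of size $\lceil(1+\varepsilon)\exp_{a-b}(s)\rceil$.*

(b) *Some normal $\exp_a$-bounded ontology of size $s$, with one nullary query symbol, has no $\exp_b$-bounded equivalent of size at most $\exp_{a-b}(s)/(1+\varepsilon)$.*

## Concluding Remarks

We have shown that a normal ontology with finite Skolem chase can be made weakly acyclic at a cost linear in its size plus the double logarithm of its two-constant chase. This cost is necessary for every transparent ontology, up to a constant factor and an additive linear term. Acyclicity conditions between WA and MFA save at most a constant factor in the number of symbols, although we have made no attempt to keep that constant small. Our rules have no equality, negation or disjunction. It would be interesting to know whether the same bounds hold when these are allowed.

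# Appendix: Detailed Proofs

## Proof of Theorem 3

Rules (2) and (3) have size $\mathcal O(k)$, and $\Pi$ has constant size. Each $\gamma^*$ is linear in the size of $\gamma$, and the remaining rules have total size $\mathcal O(s)$. All of them can be written down in polynomial time, and $O_k$ is normal.

Every special edge starts at some position $(\mathsf B_i,1)$. Edges into $(\mathsf B_{i+1},1)$ come only from $(\mathsf B_i,1)$, and edges into $(\mathsf B_0,1)$ only from $(\mathsf{Con},1)$. Edges into $(\mathsf{Con},1)$ come only from database positions, which have no incoming edges. So no $(\mathsf B_i,1)$ lies on a cycle, and $O_k$ is WA.

Now assume (i) or (ii). Then $2^k\ge\max(64,s^2)$, so $2^k>s$ and $L>4s$. Thus the numerals exist and $(L,\sigma)$ is an ordered input. Since $k+2\le2^{k/2}$ for $k\ge6$, we also have
$$2^{(k+1)2^{k/2}}\le L/2.\tag{5}$$

**Claim 1.** *If $k\ge6$ and $2^k>s$, then $|P|\le L$. Moreover, one algorithm computes the four table relations from $(L,\sigma)$ in time polynomial in $L$.*

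*Proof.* The algorithm returns empty relations unless $\sigma$ is a description and $L=2^{2^k}$ with $k\ge6$ and $2^k>s$.

In padded prefix notation, the patterns of length at most $2^{k/2}$ are strings of length $\lfloor2^{k/2}\rfloor$ over at most $s+2^k+1\le2^{k+1}$ letters. By (5), there are at most $L/2$ such strings, and the algorithm goes through them.

Next it runs the chase of $K_{2^k}$, storing each null as a function symbol with pointers to its arguments. It keeps the number $\tau$ of terms, beginning with the constants, and abandons the run as soon as $\tau^s>L/2$. Until then, every rule has at most $\tau^s\le L$ assignments and there are at most $sL$ facts. So the run takes polynomial time. It is completed exactly when $|T_{2^k}|^s\le L/2$, and it then contributes at most $L/2$ patterns.

The algorithm merges the two collections, identifying equal terms bottom-up, numbers the result, and reads off the relations. ∎

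Fix a $\mathcal D$-database $D$. Let $I=\mathsf{chase}(D,\Sigma_k)$ and
$$I^*=\{\mathsf R(\boldsymbol e):\mathsf R^*(\boldsymbol e)\in I\}.$$
By (4), $I|_{\mathcal Q}=I^*|_{\mathcal Q}$. Define a partial map $\mathrm{val}$ as follows. It fixes constants. If $\mathsf{Pair}_k(q,w,e)\in I$, where $q$ is a table index and $t_q[w]$ is defined, then $\mathrm{val}(e)=t_q[w]$. This is unambiguous because $e$ determines $q$ and $w$.

**Claim 2.** *If $\mathsf{Den}(p,w,e)\in I$, then $t_p[w]$ and $\mathrm{val}(e)$ are defined and equal. If $\mathsf R(\boldsymbol e)\in I^*$, then $\mathrm{val}(\boldsymbol e)$ is defined and $\mathsf R(\mathrm{val}(\boldsymbol e))\in\mathsf{chase}(D,\Sigma)$.*

*Proof.* We prove both statements by one induction on the construction of $I$. The rules (4) and the starred copies of Datalog rules clearly preserve them.

Consider an application of $\gamma^*$ in which $\boldsymbol x$ has the value $\boldsymbol e$. By the induction hypothesis and the meaning of the table relations, the two copies of $\mathrm{Fit}_\gamma$ give
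$$t_{q_j}[w]=\mathsf f_{z_j}(\mathrm{val}(\boldsymbol e))=t_{q'_j}[w']\qquad\text{for all }j.$$
Hence $\mathrm{val}$ sends the value of $z_j$ to $\mathsf f_{z_j}(\mathrm{val}(\boldsymbol e))$, and the new $\mathsf{Den}$-facts are correct. Also, $\mathrm{val}$ sends the match of $\varphi^*$ to a match of $\varphi$ in $\mathsf{chase}(D,\Sigma)$. It sends the new starred facts to the facts that $\mathsf{sk}(\gamma)$ derives from that match. ∎

**Claim 3.** *If $e$ occurs as an argument in $I^*$, and $t_p[w]$ is defined and equals $\mathrm{val}(e)$, then $\mathsf{Den}(p,w,e)\in I$.*

*Proof.* We use induction on the height of $\mathrm{val}(e)$. If $e$ is a constant, then either $t_p=*_j$ with $w_j=e$, or $t_p=e\in C$. One of the last two rules of (4) applies.

If $e$ is a null, consider a rule application that first puts it into a starred fact. It is an application of some $\gamma^*$ with $e$ as the value of some $z_j$, because the values of frontier variables already occur in starred facts. Let $\boldsymbol e=(e_1,\dots,e_m)$ be the value of $\boldsymbol x$. As shown in Claim 2, $\mathrm{val}(e)=\mathsf f_{z_j}(\mathrm{val}(\boldsymbol e))$.

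Only constants are substituted in $t_p[w]$, and $P$ is closed under subterms. Therefore $t_p=\mathsf f_{z_j}(t_{p_1},\dots,t_{p_m})$ with $t_{p_i}[w]=\mathrm{val}(e_i)$. The induction hypothesis gives $\mathsf{Den}(p_i,w,e_i)\in I$ for all $i$. Let $\boldsymbol q'$ list the indices of the siblings of $t_p$, so that $q'_j=p$. Then $\mathrm{Fit}_\gamma(\boldsymbol e,\boldsymbol q',w)$ holds in $I$. Apply $\gamma^*$ again, with this match for the second copy of $\mathrm{Fit}_\gamma$ and all other values unchanged. This derives $\mathsf{Den}(p,w,e)$. ∎

**Claim 4.** *Let $J$ be a partial chase of $D$ under $\Sigma$ in which every null has the form $t_p[w]$. Then there is a homomorphism $g:J\to I^*$ with $\mathrm{val}(g(t))=t$ for all terms $t$ of $J$.*

*Proof.* We build $g$ along the rule applications that produce $J$. We start with the identity on constants, as $D\subseteq I^*$. Suppose $\mathsf{sk}(\gamma)$ is applied next, with frontier values $\boldsymbol u$. The map $g$ sends its body match to a match in $I^*$. If $\gamma$ is a Datalog rule, its starred copy supplies the required facts. If $\gamma$ was applied earlier with the same $\boldsymbol u$, no fact is added.

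Otherwise all the nulls $\mathsf f_{z_j}(\boldsymbol u)$ are new. Write $\mathsf f_{z_1}(\boldsymbol u)=t_{q_1}[w]$. Let $\boldsymbol q$ list the indices of the siblings of $t_{q_1}$, and let $p_1,\dots,p_m$ be the indices of its arguments. Each $g(u_i)$ occurs in $I^*$, and $t_{p_i}[w]=u_i=\mathrm{val}(g(u_i))$. By Claim 3, $\mathrm{Fit}_\gamma(g(\boldsymbol u),\boldsymbol q,w)$ holds in $I$.

Let $g(\mathsf f_{z_j}(\boldsymbol u))$ be the null paired from $q_j$ and $w$. Its image under $\mathrm{val}$ is $\mathsf f_{z_j}(\boldsymbol u)$. Applying $\gamma^*$ with the same match for both copies of $\mathrm{Fit}_\gamma$ puts the $g$-images of the new facts into $I^*$. ∎

By Claim 2, $I|_{\mathcal Q}$ maps homomorphically to $\mathsf{chase}(D,\Sigma)|_{\mathcal Q}$. For the converse, let $J$ be the whole chase in case (i), and the partial chase of Definition 2 in case (ii). It suffices to check the hypothesis of Claim 4.

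Let $t$ be a null of $J$, and let $c_0,\dots,c_{n-1}\in A$ be its distinct constants outside $C$. We have $n\le\log N(O)$ in case (i), by Proposition 1(a), and $n\le\lambda$ in case (ii). So $n\le2^k$. Let $\rho$ be the renaming that sends $c_j$ to $*_j$ and all other constants outside $C$ to $*_0$. Let $w$ have $w_j=c_j$ for $j<n$ and the bit $0$ elsewhere. Then $t=\rho(t)[w]$, and it remains to show $\rho(t)\in P$.

In case (ii), $\rho(t)$ has length at most $\lambda\le2^{k/2}$. In case (i), $\rho(t)\in T_{2^k}$ by (1). Proposition 1(b) and (5) give
$$|T_{2^k}|^s\le2^{ks\log N(O)}\le2^{k2^{k/2}}\le L/2,$$
so $T_{2^k}\subseteq P$. This proves equivalence. The bounds on $\mathrm{wa}(O)$ follow by taking the least admissible $k$. ∎

## Proof of Theorem 7

The upper bound is Corollary 5. For the lower bound we first build a chain of prescribed length from few symbols.

**Claim 5.** *Let $\delta$ be tame, let $n$ be sufficiently large, and put $h=\delta(n)-2$. There is a rule set $\Lambda_{\delta,n}$ of size $\mathcal O(\log n)$, over auxiliary symbols only, that generates exactly $h+1$ nulls $e_0,\dots,e_h$. The height of $e_i$ is at most $i+1$, and the chase satisfies*
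$$\mathsf{First}=\{e_0\},\qquad\mathsf{Next}=\{(e_i,e_{i+1}):i<h\},\qquad\mathsf{Last}=\{e_h\}.$$

*Proof.* Consider ordered inputs whose sequence is the binary expansion of a positive integer $n$. Let the nullary relation $\mathsf{Go}$ hold if $L<\delta(n)-1$, and let $\mathsf{Stop}$ hold if $L=\delta(n)-1$. On other inputs neither holds. Both are computable in time polynomial in $L$: if $n\ge L+2$ then $\mathsf{Go}$ holds, and otherwise tameness applies. Take the Datalog rules of Proposition 4 for them. These do not depend on $n$.

For large $n$, the binary expansion $\sigma$ has a length $r$ with $2\le r\le h+1$. One rule with empty body and size $\mathcal O(r)$ creates $e_0,\dots,e_{r-1}$. It asserts their $\mathsf{First}$- and $\mathsf{Next}$-facts, the facts $\mathsf{Code}(e_i,e_{\sigma_i})$ and $\mathsf{End}(e_{r-1})$, and $\mathsf{Top}(e_{r-1})$.

We run a separate copy of the Datalog rules for each $v\in\mathsf{Top}$. To do so, replace each of their relation symbols, including the input symbols, by a fresh one with an additional argument $v$, and add $\mathsf{Top}(v)$ to each body. Using the reflexive transitive closure of $\mathsf{Next}$, a constant number of Datalog rules give the copy at $v$ its input, namely the initial segment ending at $v$ together with $\mathsf{Code}$ and $\mathsf{End}$. Finally add
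$$\mathsf{Go}(v)\to\exists z\;\mathsf{Next}(v,z)\wedge\mathsf{Top}(z),\qquad\mathsf{Stop}(v)\to\mathsf{Last}(v).$$
The copy at $e_i$ receives an ordered input with $L=i+1$, which later extensions of the chain do not alter. So it derives $\mathsf{Go}$ exactly if $i<h$, and $\mathsf{Stop}$ exactly if $i=h$. The first $r$ nulls have height $1$, and each further one adds $1$. ∎

Let $s$ be large, $m=\lfloor s^{1/3}\rfloor$, $h=\delta(s)-2$ and $M=m^h$. The ontology $H_{\delta,s}$ has $\mathcal D=\{\mathsf E\}$ and $\mathcal Q=\{\mathsf{Goal}\}$. It consists of $\Lambda_{\delta,s}$ and the following rules, where $\boldsymbol x=x_1,\dots,x_m$:
$$\begin{aligned}
\mathsf{First}(v)\wedge\mathsf E(x,y)&\to\mathsf{Cl}(v,x)\wedge\mathsf{Adj}(x,y),\\
\mathsf{Next}(v,v')\wedge\textstyle\bigwedge_i\mathsf{Cl}(v,x_i)\wedge\bigwedge_{i\ne j}\mathsf{Adj}(x_i,x_j)&\to\exists z\;\mathsf{Parts}(\boldsymbol x,z)\wedge\mathsf{Cl}(v',z),\\
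\mathsf{Parts}(\boldsymbol x,z)\wedge\textstyle\bigwedge_i\mathsf{Adj}(x_i,y)&\to\mathsf{Adj}(z,y),\\
\mathsf{Parts}(\boldsymbol x,z)\wedge\textstyle\bigwedge_i\mathsf{Adj}(y,x_i)&\to\mathsf{Adj}(y,z),\\
\mathsf{Last}(v)\wedge\mathsf{Cl}(v,x)&\to\mathsf{Goal}.
\end{aligned}$$
The size is $\mathcal O(m^2+\log s)$, and we pad it to exactly $s$. By induction, a term $x$ with $\mathsf{Cl}(e_i,x)$ has height at most $i+2\le\delta(s)$. Hence $H_{\delta,s}$ is $\delta$-bounded.

Let a constant represent the sequence consisting of itself, and let a null created by the second rule represent the concatenation of its parts. For such terms, induction shows that $\mathsf{Adj}(x,y)$ holds iff $\mathsf E$ relates every entry of $x$ to every entry of $y$. By induction on $i\ge1$, the terms $x$ with $\mathsf{Cl}(e_i,x)$ then represent exactly the sequences of length $m^i$ whose entries at any two distinct positions are $\mathsf E$-related.

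Let $G_n$ be a complete directed graph without loops on $n$ vertices. It follows that $H_{\delta,s}$ derives $\mathsf{Goal}$ from $G_M$, but not from $G_{M-1}$. The next claim adapts the existential pebble argument for Datalog (Kolaitis and Vardi 1995) to Skolem terms.

**Claim 6.** *Let $(\Sigma',\{\mathsf E\},\{\mathsf{Goal}\})$ be equivalent to $H_{\delta,s}$ and have size $s'$. If all terms in its chases have length at most $\lambda$, then $s'\lambda\ge M$.*

*Proof.* Suppose $s'\lambda\le M-1$, and choose the vertices of both graphs outside the constants of $\Sigma'$. We show the following by induction on the chase. For every fact $\alpha\in\mathsf{chase}(G_M,\Sigma')$ and every injection $g$ from the vertices occurring within the terms of $\alpha$ to the vertices of $G_{M-1}$, we have $g(\alpha)\in\mathsf{chase}(G_{M-1},\Sigma')$.

This holds for the edges of $G_M$, since $g$ keeps their ends distinct. A rule application that derives $\alpha$ assigns terms to at most $s'$ variables, so it involves at most $s'\lambda\le M-1$ vertices. Extend $g$ injectively to all of them. The images of the body facts are derived by the induction hypothesis, and the same rule then derives $g(\alpha)$.

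Taking $\alpha=\mathsf{Goal}$ contradicts equivalence. ∎

For an MFA ontology, and in particular a WA one, Proposition 2 allows $\lambda=2^{s'}$. Hence $2s'\ge\log M=(\delta(s)-2)\log m$, so $s'=\Omega(\delta(s)\log s)$. ∎

*Remark 3.* On $K_1$, the ontology $H_{\delta,s}$ generates only $\mathcal O(\delta(s))$ terms. Taking $\delta=\exp_1$ shows that $|T_1|$ cannot replace $|T_2|$ in Theorem 3.

## Proof of Theorem 8

Put $X=\exp_{a-b}(s)$ and $Y=\exp_a(s)=\exp_b(X)$. For $b\ge1$ and large real $y$,
$$\exp_b((1+\varepsilon)y)\ge\exp_b(y)^{1+\varepsilon}.\tag{6}$$
This is an equality for $b=1$. For the induction step, note that the right-hand side is at least $(1+\varepsilon)\exp_b(y)$ for large $y$, and exponentiate.

(a) Let $O$ be the given ontology, $n=\lceil(1+\varepsilon)X\rceil$ and $k=\exp_b(n)-3$. By (6), for large $s$,
$$k\ge Y^{1+\varepsilon}-3\ge2(Y+1)\log s.$$
Since $O$ is $s^Y$-short, Theorem 3(ii) shows that $O_k$ is equivalent to $O$.

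We shorten $O_k$ by turning the level subscripts into an argument, as in Proposition 4 of Zhang, Zhang and You (2015). Add $\Lambda_{\exp_b,n}$ over fresh symbols. It generates a chain $e_0,\dots,e_{k+1}$. Represent each level-indexed atom $\mathsf R_i(\boldsymbol x)$ of (2) and (3) by $\mathsf R(e_i,\boldsymbol x)$. The $k+1$ groups of rules (3) become a single group, with $\mathsf{Next}(v,v')$ in each body and $v,v'$ in place of $i,i+1$. In the other rules, level $0$ is selected by $\mathsf{First}(v)$, and level $k$ by $\mathsf{Next}(v,v')\wedge\mathsf{Last}(v')$.

Apart from the facts of $\Lambda_{\exp_b,n}$, the new chase is the old one, up to this change of notation and a bijection between nulls. So equivalence is preserved. The new size is $\mathcal O(s+\log n)$. As $n\ge2^s$, this is at most $n$ for large $s$, and we pad it to exactly $n$. By induction, an element of level $i\le k+1$ now has height at most $i+2$. Thus all heights are at most $k+3=\exp_b(n)$, and the ontology is $\exp_b$-bounded.

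(b) Suppose $H_{\exp_a,s}$ has an $\exp_b$-bounded equivalent of size $n\le X/(1+\varepsilon)$. By Proposition 2, its terms have length at most $n^{\exp_b(n)}$. Claim 6 gives
$$(\exp_b(n)+1)\log n\ge(Y-2)\log m\ge Y-2.$$
By (6), $\exp_b(n)\le Y^{1/(1+\varepsilon)}$, and clearly $\log n\le\log Y$. So the left-hand side is $o(Y)$, which is a contradiction for large $s$. ∎
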